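# Global saddle points of augmented Lagrangian functions without bounded level sets: compact cores and sharp degree bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Yang proved that a multiplier giving a local saddle point of an augmented Lagrangian at every optimal solution also gives a global one. They assume that the data are bounded below and that a set of nearly feasible, nearly optimal points is bounded. We determine what can replace the last hypothesis. For a solvable problem with continuous data bounded below, the conclusion holds for all augmented Lagrangians of a monotone, not necessarily separable, class if and only if the problem has a compact core. This is a compact set whose points dominate all nearly feasible, nearly optimal points. We prove that a core exists whenever the ground set is a polyhedron and the objective and constraint functions are bounded below on it, each being a convex polynomial or a polynomial of degree at most three. The same holds for rational mixed-integer problems with quadratic data bounded below. Both degree bounds are sharp. Finally, for linearly constrained quadratic programs whose augmented dual function is not identically $-\infty$, the global saddle multipliers of the quadratic augmented Lagrangian are exactly the Karush–Kuhn–Tucker multipliers shared by all optimal solutions.

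**Keywords:** non-convex optimization; augmented Lagrangian; global saddle point; localization principle; Frank–Wolfe theorem

**AMS Subject Classifications:** 90C26; 90C46; 90C11

## 1. Introduction

Let $X\subseteq\mathbb R^n$ be closed, and let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be continuous. This paper is concerned with the problem

$$(P)\qquad \min\{f(x): x\in X,\ g(x)\le 0\},\qquad g=(g_1,\dots,g_m)^T.$$

Inequalities between vectors are componentwise. Throughout, $(P)$ is feasible and its optimal value $\operatorname{val}(P)$ is finite.

Without convexity, the ordinary Lagrangian $f+\lambda^Tg$ may have a duality gap and no saddle point. The remedy, due to Hestenes [11], Powell [17] and Rockafellar [18], is an augmented Lagrangian $L(x,\lambda,c)$ with a penalty parameter $c>0$. A pair $(x^*,\lambda^*)\in X\times\mathbb R^m_+$ is a *global saddle point* for the parameter $c$ if

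$$L(x^*,\lambda,c)\le L(x^*,\lambda^*,c)\le L(x,\lambda^*,c)\tag{1.1}$$

for all $\lambda\ge0$ and $x\in X$. It is a *local saddle point* if (1.1) holds for all $\lambda\ge 0$ and all $x\in X$ near $x^*$.

Local saddle points can be obtained from second-order conditions, and the difficulty is to pass to global ones. Sun, Li and McKinnon [20] did so for four families of augmented Lagrangians, with $X$ compact and the solution unique. Liu and Yang [14, Theorem 3.3] treated an axiomatic class. They assume that $f$ and the $g_i$ are bounded below on $X$, and that

1. one multiplier $\lambda^*$ gives a local saddle point at every optimal solution;
2. the set $\{x\in X: f(x)\le \operatorname{val}(P)+\alpha,\ g_i(x)\le\alpha,\ i=1,\dots,m\}$ is bounded for some $\alpha>0$.

The first hypothesis is necessary. The second is not, and it excludes every problem with an unbounded solution set.

Necessary and sufficient conditions were later given by Wang, Liu and Qu [22] and by Dolgopolik [6,7]. Dolgopolik's localization principle replaces the second hypothesis by the boundedness of $\{x\in X: L(x,\lambda^*,c)<\operatorname{val}(P)\}$ for some $c$. This condition depends on $L$ and $\lambda^*$, and one must still control $L$ at infinity to check it. In [8] compactness is replaced by well-posedness. For norm penalties and linear constraints, exactness on unbounded sets is known for convex mixed-integer quadratic programs [10] and, under further conditions, for linear or Lipschitz objectives on finite unions of polyhedra [16].

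We ask for which problems the first hypothesis suffices by itself. The answer has two parts.

- For solvable problems with data bounded below, it suffices for all augmented Lagrangians of a monotone class exactly when $(P)$ has a *compact core* (Theorem 3.2). This property involves only $f$, $g$ and $X$. The class contains that of [14] and also non-separable functions, which the proof of necessity uses when $m\ge2$.
- A core always exists for cubic or convex polynomial data bounded below on a polyhedron, and for rational quadratic data bounded below on a rational mixed-integer set. In these cases the second hypothesis can be deleted (Theorem 3.3), although the constraints may be non-convex and the solution set unbounded. Both statements fail one degree higher (Example 3.1).

The second part rests on a simultaneous form of the Frank–Wolfe theorem. A single polynomial bounded below on a polyhedron attains its infimum if it is quadratic [9], cubic [1,13] or convex [3]; see [5] for mixed-integer versions. We show that, for finitely many such polynomials, one compact set contains a point that is at least as good as any given point in all of them at once. The induction along recession directions is borrowed from the scalar proofs. We have not found the simultaneous statement in the literature.

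Section 2 introduces the augmented Lagrangians, proves the existence of cores and derives a zero duality gap. Section 3 contains the saddle point theorems, their consequences for exponential-type Lagrangians and linear constraints, and the counterexamples.

## 2. Augmented Lagrangians, compact cores and zero duality gap

We keep the notation of [14]. For $\alpha\ge0$, put

$$G(\alpha)=\{x\in X: g_i(x)\le\alpha,\ i=1,\dots,m\},\qquad F(\alpha)=\{x\in X: f(x)\le \operatorname{val}(P)+\alpha\},$$

and $S(\alpha)=G(\alpha)\cap F(\alpha)$. The optimal solution set is $G^*=S(0)$. The norm is Euclidean, and $\mathbb N$ contains $0$.

The augmented Lagrangian and its dual function are

$$L(x,\lambda,c)=f(x)+\Phi(g(x),\lambda,c),\qquad d(\lambda,c)=\inf_{x\in X}L(x,\lambda,c),$$

where $\Phi:\mathbb R^m\times\mathbb R^m_+\times(0,\infty)\to\mathbb R\cup\{+\infty\}$. The dual optimal value is $\operatorname{val}(D)=\sup_{\lambda\ge0,\,c>0}d(\lambda,c)$. The following conditions will be used.

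- **(A1)** For every $\lambda\ge0$, the limit of $\Phi(u,\lambda,c)$ as $c\to+\infty$ is $0$ if $u\le0$ and $+\infty$ otherwise.
- **(A1′)** The same holds for every $\lambda$ with positive components.
- **(A2)** $\Phi$ is non-decreasing in each $u_i$ and in $c$, $\Phi(u,0,c)\ge0$, and $\Phi(0,\lambda,c)=0$.
- **(A3)** If $u_i>0$, then $\Phi(u,te_i,c)\to+\infty$ as $t\to+\infty$, where $e_i$ is the $i$th unit vector.

For $m=1$ these amount to the conditions with the same names in [14]. That paper considers the *separable* case

$$\Phi(u,\lambda,c)=\sum_{i=1}^mP(u_i,\lambda_i,c),$$

in which $\Phi$ inherits each condition from $P$. General terms $\Phi$ are used in [7].

**Example 2.1** The *quadratic* augmented Lagrangian [18] is given by

$$P(s,t,c)=\frac{\max\{0,t+cs\}^2-t^2}{2c}=\min_{w\ge s}\Big(tw+\frac c2w^2\Big).\tag{2.1}$$

It satisfies (A1)–(A3). So does the modified barrier function, which equals $-(t/c)\ln(1-cs)$ for $cs<1$ and $+\infty$ otherwise.

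**Example 2.2** The exponential function $P(s,t,c)=(t/c)(e^{cs}-1)$ satisfies (A1′), (A2) and (A3), but not (A1).

**Example 2.3** The term $\Phi(u,\lambda,c)=\min_{w\ge u}(\lambda^Tw+c\|w\|^4)$, of the type considered in [19], satisfies (A1)–(A3) and need not be separable.

Several results use the following hypothesis, which combines the two standing assumptions of [14].

**Assumption 1** The numbers $f_*=\inf_Xf$ and $g_*=\min_i\inf_Xg_i$ are finite.

Since $(P)$ is feasible, $g_*\le0$. We write $\bar u=(g_*,\dots,g_*)^T$.

Let $\Gamma$ be the set of $\lambda\ge0$ with the following property: for every $\alpha>0$ there is $c>0$ such that $L(x,\lambda,c)\ge\operatorname{val}(P)$ on $X\setminus S(\alpha)$. The next lemma repeats an argument of [14].

**Lemma 2.1** *Suppose that Assumption 1 and (A2) hold. Under (A1), $\Gamma=\mathbb R^m_+$. Under (A1′), $\Gamma$ contains every $\lambda$ with positive components.*

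*Proof* For all $x\in X$,

$$\Phi(g(x),\lambda,c)\ge\Phi(\bar u,\lambda,c),\qquad\text{and}\qquad \Phi(\bar u,\lambda,c)\to0\quad(c\to+\infty).\tag{2.2}$$

This gives the required inequality on $X\setminus F(\alpha)$ for large $c$. If $g_j(x)>\alpha$, then $L(x,\lambda,c)\ge f_*+\Phi(u^{(j)},\lambda,c)$, where $u^{(j)}$ is $\bar u$ with its $j$th component replaced by $\alpha$. This lower bound tends to $+\infty$. ∎

**Definition 2.1** A point $y$ *dominates* $x$ if $f(y)\le f(x)$ and $g(y)\le g(x)$. A compact set $K\subseteq X$ is a *core* of $(P)$ if, for some $\alpha_0>0$, every point of $S(\alpha_0)$ is dominated by a point of $K$.

If $S(\alpha_0)$ is bounded, as in [14], then it is itself a core. In general, a core neither bounds $S(\alpha)$ nor forces minimizing sequences to approach $G^*$. For instance, take $X=\mathbb R_+$, $f(x)=xe^{-x}$, $g_1=0$ and $K=\{0\}$.

To construct cores we use Hoffman's bound [12] in the following form. If $C$ is a polyhedral cone and $\beta$ is a linear function that is non-negative on $C$, then there is $\kappa$ such that

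$$\operatorname{dist}\big(w,\ C\cap\beta^{-1}(0)\big)\le\kappa\beta(w)\qquad(w\in C).\tag{2.3}$$

**Lemma 2.2** *Let $h$ be a polynomial of degree at most three that is bounded below on a non-empty polyhedron $W$. Let $r$ be a recession direction of $W$. Then there is $M>0$ such that*

$$h(y+tr)\ge h(y)\qquad\text{whenever } y\in W \text{ and } t\ge M(1+\|y\|).$$

*Proof* We may assume that $h\ge0$ on $W=\{x:Ax\le b\}$. Let $\hat h$ be the cubic form with $\hat h(y,\tau)=\tau^3h(y/\tau)$ for $\tau>0$, and put

$$C=\{(y,\tau):Ay\le\tau b,\ \tau\ge0\}.$$

The points with $\tau>0$ are dense in $C$, so $\hat h\ge0$ on $C$. For $\rho=(r,0)\in C$, write

$$\hat h(w+t\rho)=\hat h(w)+t\gamma(w)+t^2\beta(w)+t^3\hat h(\rho),\tag{2.4}$$

where $\gamma$ is a quadratic form and $\beta$ is linear. It suffices to find $M$ such that $\hat h(w+t\rho)\ge\hat h(w)$ for $w\in C$ and $t\ge M\|w\|$, and then to take $w=(y,1)$.

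If $\hat h(\rho)>0$, the last term of (2.4) outweighs the two middle terms once $M$ is large.

Suppose that $\hat h(\rho)=0$. For $w\in C$, the expression (2.4) is non-negative for all $t\ge0$. Hence $\beta\ge0$ on $C$, and $\gamma\ge0$ on the cone $C_0=C\cap\beta^{-1}(0)$. Let $w_0$ be the projection of $w\in C$ onto $C_0$. Then $\|w_0\|\le\|w\|$, and $\|w-w_0\|\le\kappa\beta(w)$ by (2.3). Therefore

$$\gamma(w)\ge\gamma(w)-\gamma(w_0)\ge-M\|w\|\beta(w),$$

with $M>0$ independent of $w$. By (2.4), for $t\ge M\|w\|$,

$$\hat h(w+t\rho)-\hat h(w)\ge t\beta(w)\,(t-M\|w\|)\ge0.\qquad∎$$

Let $W\subseteq\mathbb R^n$ be non-empty, and let $\mathcal H$ be a finite family of polynomials, each bounded below on $W$. We call the pair $(W,\mathcal H)$ *admissible* in either of the following cases.

- **(I)** $W$ is a polyhedron, and each $h\in\mathcal H$ has degree at most three or is convex on $\mathbb R^n$.
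- **(II)** $W=Q\cap(\mathbb Z^p\times\mathbb R^{n-p})$ for a rational polyhedron $Q$, and each $h\in\mathcal H$ has degree at most two and a rational Hessian.

**Theorem 2.1** *If $(W,\mathcal H)$ is admissible, there is a compact set $K\subseteq W$ such that, for every $x\in W$, some $y\in K$ satisfies $h(y)\le h(x)$ for all $h\in\mathcal H$.*

*Proof* It is enough to prove the following statement.

(∗) Every sequence $\{x^\nu\}\subseteq W$ has a subsequence along which there are bounded points $y^\nu\in W$ with $h(y^\nu)\le h(x^\nu)$ for all $h\in\mathcal H$.

Indeed, if the theorem fails, we can choose $x^\nu$ for which no suitable $y\in W$ has $\|y\|\le\nu$. This contradicts (∗).

In case (I), $W=B+E\,\mathbb R^k_+$ for a polytope $B$ and a matrix $E=(r_1,\dots,r_k)$. In case (II), write $Q=B_0+E\,\mathbb R_+^k$ with $B_0$ a polytope and $E$ integral. Taking integer parts of the coefficients, as in [15], gives

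$$W=B+E\,\mathbb N^k,\qquad B=W\cap(B_0+E[0,1]^k),$$

where $B$ is compact. We prove (∗) by induction on $k$, for all sets of these two forms and all corresponding families $\mathcal H$. In the second form, $B$ may be any compact set. The case $k=0$ is trivial.

Write $x^\nu=b^\nu+Ez^\nu$. After passing to a subsequence, each sequence $\{h(x^\nu)\}$ is bounded or tends to $+\infty$. For the latter functions, the inequality in (∗) holds eventually for any bounded $\{y^\nu\}$. We discard them and assume that all the sequences $\{h(x^\nu)\}$ are bounded. If $\{z^\nu\}$ has a bounded subsequence, take $y^\nu=x^\nu$. Otherwise we may assume that

$$\|z^\nu\|\to\infty,\qquad z^\nu/\|z^\nu\|\to\bar z\ge0.$$

*Case (I).* Put $r=E\bar z$ and

$$t_\nu=\min_{l:\,\bar z_l>0}\frac{z^\nu_l}{\bar z_l},\qquad \tilde z^\nu=z^\nu-t_\nu\bar z,\qquad \tilde x^\nu=b^\nu+E\tilde z^\nu .$$

Then $\tilde z^\nu\ge0$ has a zero component, and $x^\nu=\tilde x^\nu+t_\nu r$. Since $t_\nu/\|z^\nu\|\to1$, we have $(1+\|\tilde x^\nu\|)/t_\nu\to0$.

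If $h$ has degree at most three, Lemma 2.2 gives $h(\tilde x^\nu)\le h(x^\nu)$ for large $\nu$.

If $h$ is convex, we use $x^\nu/t_\nu\to r$ and the boundedness of $h(x^\nu)$. For any $x$ and any $\tau\ge0$,

$$h(x+\tau r)=\lim_\nu h\Big(\Big(1-\frac\tau{t_\nu}\Big)x+\frac\tau{t_\nu}x^\nu\Big)\le h(x).$$

For $x\in W$, the polynomial $\tau\mapsto h(x+\tau r)$ is thus bounded on $[0,\infty)$, and so it is constant. Hence $h(\tilde x^\nu)=h(x^\nu)$.

Along a subsequence, the zero component of $\tilde z^\nu$ has a fixed index $l$. The points $\tilde x^\nu$ then lie in $B+\sum_{j\ne l}\mathbb R_+r_j\subseteq W$, and the induction hypothesis applies to them.

*Case (II).* For $h\in\mathcal H$,

$$h(b+Ez)=h(b)+\nabla h(b)^TEz+z^TA_hz,$$

where $A_h$ is symmetric and rational. Boundedness below gives $z^TA_hz\ge0$ on $\mathbb N^k$, and hence on $\mathbb R^k_+$. Boundedness of $h(x^\nu)$ gives $\bar z^TA_h\bar z=0$.

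Put $A=\sum_hA_h$. Since $\bar z$ minimizes $z^TAz$ over $\mathbb R^k_+$, it solves the rational linear system

$$(Az)_l=0\ \text{ if }\bar z_l>0,\qquad z_l=0\ \text{ if }\bar z_l=0.$$

Rational solutions of this system are dense in its solution space. After scaling, we obtain a solution $\eta\in\mathbb N^k\setminus\{0\}$. Then $\eta^TA\eta=0$, so $\eta^TA_h\eta=0$ for every $h$. For $x\in W$, the function $\tau\mapsto h(x+\tau E\eta)$ is therefore affine. It is bounded below on $\mathbb N$, so it is non-decreasing.

Let $t_\nu$ be the largest integer with $\tilde z^\nu=z^\nu-t_\nu\eta\ge0$, and put $\tilde x^\nu=b^\nu+E\tilde z^\nu$. Then $h(\tilde x^\nu)\le h(x^\nu)$ for all $h$. Along a subsequence, $\tilde z^\nu_l<\eta_l$ for a fixed index $l$. The points $\tilde x^\nu$ then lie in

$$\big(B+\{0,\dots,\eta_l-1\}r_l\big)+\sum_{j\ne l}\mathbb Nr_j\subseteq W,$$

and the induction hypothesis again applies. ∎

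This theorem suggests the following condition on $(P)$.

**(C)** There are $\alpha_0>0$, a bounded set $B$, and admissible pairs $(W_j,\mathcal H_j)$ with $W_j\subseteq X$, $j=1,\dots,q$, such that

$$S(\alpha_0)\subseteq B\cup W_1\cup\dots\cup W_q.\tag{2.5}$$

Moreover, on $W_j$ each of $f,g_1,\dots,g_m$ is a non-decreasing function of the vector $(h(x))_{h\in\mathcal H_j}$.

The case $q=0$ is the boundedness hypothesis of [14]. The last requirement holds if $f,g_1,\dots,g_m$ agree on $W_j$ with members of $\mathcal H_j$. It also allows sums, maxima and exponentials of members, and products of non-negative members.

**Corollary 2.1** *Under (C), problem $(P)$ has a core.*

*Proof* Take the union of $X\cap\operatorname{cl}B$ and the compact sets given by Theorem 2.1 for the pairs $(W_j,\mathcal H_j)$. ∎

**Example 2.4** Let $X=\mathbb R^n_+$, let $f$ be a cubic polynomial bounded below on $X$, and impose complementarity constraints $x_ix_j\le0$. Then (C) holds with $W_1=X$. For $n=2$, $f(x)=x_1(x_1-x_2)^2$ and $g_1(x)=x_1x_2$, the solution set is the ray $\{x\ge0:x_1=0\}$, so no $S(\alpha)$ is bounded.

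A core also makes it unnecessary to assume lower semicontinuity of the perturbation function, as is done in [14, Theorem 2.1].

**Theorem 2.2** *Let $K$ be a core of $(P)$. Then $G^*\cap K\neq\emptyset$. If Assumption 1, (A1′) and (A2) also hold, then $\operatorname{val}(D)=\operatorname{val}(P)$.*

*Proof* Let $x^k\in S(1/k)$. For large $k$, some $y^k\in K$ dominates $x^k$. Then $y^k\in S(1/k)$, so every cluster point of $\{y^k\}$ lies in $G^*\cap K$. This set is therefore non-empty, and

$$\liminf_k f(x^k)\ge\lim_k f(y^k)=\operatorname{val}(P).$$

As the points $x^k$ were arbitrary, $\inf_{S(1/k)}f\to\operatorname{val}(P)$.

Fix $\lambda$ with positive components. By Lemma 2.1 and (2.2), there are $c_k$ such that

$$d(\lambda,c_k)\ge\min\Big\{\operatorname{val}(P),\ \inf_{S(1/k)}f-\frac1k\Big\}.$$

Hence $\operatorname{val}(D)\ge\operatorname{val}(P)$. The reverse inequality holds because (A2) gives $L\le f$ at feasible points. ∎

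## 3. Existence of global saddle points

Condition (A2) is in force throughout this section. We first reduce (1.1) to a single inequality, in the standard way.

**Lemma 3.1** *Let $x^*\in G^*$ and $x^*\in Y\subseteq X$. Then (1.1) holds for all $\lambda\ge0$ and $x\in Y$ if and only if $L(x,\lambda^*,c)\ge\operatorname{val}(P)$ on $Y$. If (A3) holds, every global saddle point $(x^*,\lambda^*)$ has $x^*\in G^*$.*

*Proof* For feasible $x$, (A2) gives

$$\max_{\lambda\ge0}L(x,\lambda,c)=L(x,0,c)=f(x).$$

Either of the two conditions therefore forces $L(x^*,\lambda^*,c)=\operatorname{val}(P)$, and their equivalence follows.

At a global saddle point, $\sup_\lambda L(x^*,\lambda,c)\le f(x)$ for every feasible $x$. By (A3), $x^*$ is feasible, and hence it is optimal. ∎

For $x^*\in G^*$, let $\Lambda(x^*)$ be the set of $\lambda\ge0$ such that, for some $c$, $L(\cdot,\lambda,c)\ge\operatorname{val}(P)$ on a neighbourhood of $x^*$ in $X$. Let $\Lambda^*$ be the set of $\lambda\ge0$ for which this inequality holds on all of $X$ for some $c$. These inequalities persist when $c$ increases.

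By Lemma 3.1, $\Lambda(x^*)$ consists of the multipliers of local saddle points at $x^*$. Each $\lambda\in\Lambda^*$ forms a global saddle point with every $x^*\in G^*$, for all $c$ above a threshold independent of $x^*$.

The next proof combines domination with the compactness argument of [14] and [7].

**Theorem 3.1** *If $K$ is a core of $(P)$, then*

$$\Lambda^*=\Gamma\cap\bigcap_{x\in G^*}\Lambda(x)=\Gamma\cap\bigcap_{x\in G^*\cap K}\Lambda(x).$$

*Proof* Each set is contained in the next. Let $\lambda$ belong to the last one, and suppose that $\lambda\notin\Lambda^*$.

Choose $c_k\ge k$ such that $L(\cdot,\lambda,c_k)\ge\operatorname{val}(P)$ on $X\setminus S(1/k)$. There are points $x^k\in X$ with $L(x^k,\lambda,c_k)<\operatorname{val}(P)$, and necessarily $x^k\in S(1/k)$. For large $k$, let $y^k\in K$ dominate $x^k$. Along a subsequence, $y^k\to\bar y\in G^*\cap K$.

Since $\lambda\in\Lambda(\bar y)$, there is $\bar c$ such that, for large $k$ in this subsequence,

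$$\operatorname{val}(P)\le L(y^k,\lambda,\bar c)\le L(y^k,\lambda,c_k)\le L(x^k,\lambda,c_k)<\operatorname{val}(P).$$

This is impossible. ∎

We now show that no weaker condition on the problem serves the whole class of augmented Lagrangians. The proof uses the Hahn–Katětov–Tong insertion theorem [21]: if $\psi\le\chi$ are real functions on a metric space, with $\psi$ upper and $\chi$ lower semicontinuous, then $\psi\le\theta\le\chi$ for some continuous $\theta$.

**Theorem 3.2** *Suppose that Assumption 1 holds and $G^*\ne\emptyset$. The following statements are equivalent.*

(a) *Problem $(P)$ has a core.*

(b) *$\Lambda^*=\bigcap_{x\in G^*}\Lambda(x)$ for every $\Phi$ satisfying (A1) and (A2).*

(c) *The same equality holds for every real-valued continuous $\Phi$ satisfying (A1)–(A3).*

*Proof* Lemma 2.1 and Theorem 3.1 show that (a) implies (b), and (b) implies (c). Suppose that (a) fails. We construct a function $\Phi$ violating (c).

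Subtracting a constant from $f$, assume that $\operatorname{val}(P)=0$. Put

$$X_k=\{x\in X:\|x\|\le k\},\qquad \pi(u)=\max\{0,u_1,\dots,u_m\}.$$

Fix an integer $k_0\ge1$ such that $X_{k_0}$ meets $G^*$, and consider integers $k\ge k_0$. Since $X_k$ is not a core, some $x^k\in S(1/(2k))$ is dominated by no point of $X_k$. Let $u^k=g(x^k)$.

*Step 1: a lower function.* With $\sup\emptyset=-\infty$, define

$$\psi_k(u)=\max\Big\{-\frac1k,\ \ k\pi(u)-2,\ \ \sup\{-f(y):y\in X_k,\ g(y)\le u\}\Big\}.$$

This function is non-decreasing in $u$ and $k$, and $\psi_k(0)=0$. It is upper semicontinuous because $X_k$ is compact. The number $a_k=\psi_k(u^k)$ satisfies

$$-1/k\le a_k<-f(x^k).\tag{3.1}$$

For the first two entries of the maximum, the strict inequality follows from $x^k\in S(1/(2k))$. For the third, it follows from compactness and the choice of $x^k$.

*Step 2: an upper function.* Let $\chi_k(u)$ be the infimum of the following numbers:

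- $k\pi(u)-f_*$;
- $0$, provided that $u\le0$;
- $a_j$, for all $j\ge k$ with $u\le u^j$.

Then $\chi_k$ is non-decreasing in $u$ and $k$. Each listed number is at least $\psi_k(u)$, so $\psi_k\le\chi_k$.

To check lower semicontinuity, let $w^\nu\to u$ with $\chi_k(w^\nu)<\gamma$. We show that $\chi_k(u)\le\gamma$. Along a subsequence, the inequality $\chi_k(w^\nu)<\gamma$ is witnessed by numbers of one kind. The first two kinds pass to the limit, as does the third if the index $j$ is constant along a subsequence. In the remaining case,

$$w^\nu\le u^{j_\nu},\qquad a_{j_\nu}<\gamma,\qquad j_\nu\to\infty.$$

Since $\pi(u^{j})\le1/(2j)$, we get $u\le0$, and (3.1) gives $\gamma\ge0$. Hence $\chi_k(u)\le0\le\gamma$.

*Step 3: construction of $\Phi$.* Choose continuous functions $\theta_k$ with $\psi_k\le\theta_k\le\chi_k$. Writing $\vee$ for the componentwise maximum, put

$$p_k(u)=\max_{k_0\le j\le k}\ \max\{\theta_j(w):\bar u\le w\le u\vee\bar u\}.$$

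The function $p_k$ is continuous and non-decreasing in $u$ and $k$. It satisfies

$$\psi_k(u)\le p_k(u)\le\chi_k(u\vee\bar u).$$

In particular:

- $p_k(0)=0$, and $-1/k\le p_k(u)\le0$ for $u\le0$;
- $p_k(u)\ge\max\{-1,\ k\pi(u)-2\}$ for all $u$;
- $p_k(u^k)\le a_k$.

Define $p_c$ for real $c\ge k_0$ by linear interpolation, and let $p_c=p_{k_0}$ for $c<k_0$. With $\tau=\lambda_1+\dots+\lambda_m$, set

$$\Phi(u,\lambda,c)=\tau\,p_c(u)+(1-\tau)^2c\,\pi(u).$$

This function is continuous, and the listed properties give (A1)–(A3).

Take $\lambda^*=e_1$. For $y\in X_k$,

$$L(y,\lambda^*,k)\ge f(y)+\psi_k(g(y))\ge0,$$

so $\lambda^*\in\Lambda(x)$ for every $x\in G^*$. However, (3.1) gives

$$L(x^k,\lambda^*,k)\le f(x^k)+a_k<0$$

for every $k\ge k_0$. Thus $\lambda^*\notin\Lambda^*$. ∎

For $m=1$, the class in (c) is exactly the class of continuous functions $P$ satisfying (A1)–(A3) of [14]. For $m\ge2$, we do not claim that a core is necessary if only separable terms are allowed.

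Combining these results gives the following extension of [14, Theorem 3.3].

**Theorem 3.3** *Suppose that Assumption 1, (A1), (A2) and (C) hold. Then $G^*\ne\emptyset$ and $\operatorname{val}(D)=\operatorname{val}(P)$. If $\lambda^*\in\Lambda(x^*)$ for every $x^*\in G^*$, there is $c^*>0$ such that $(x^*,\lambda^*)$ is a global saddle point for all $x^*\in G^*$ and all $c\ge c^*$.*

*Under Assumption 1, condition (C) holds automatically in each of the following cases.*

(a) *$X$ is a finite union of polyhedra, and on each of them every one of $f,g_1,\dots,g_m$ is a polynomial of degree at most three or a convex polynomial.*

(b) *$X=Q\cap(\mathbb Z^p\times\mathbb R^{n-p})$ for a rational polyhedron $Q$, and $f,g_1,\dots,g_m$ are polynomials of degree at most two with rational Hessians.*

*Proof* Corollary 2.1 provides a core. Apply Theorem 2.2, Lemma 2.1 and Theorem 3.1. In cases (a) and (b), take the pieces of $X$ as the sets $W_j$, and the polynomials representing the data as the families $\mathcal H_j$. ∎

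Exponential-type Lagrangians are not covered by [14, Theorem 3.3], because they ignore the constraints whose multipliers vanish. Deleting constraints may destroy the boundedness of $S(\alpha)$, but it preserves (a) and (b). This leads to an exact criterion. For $J\subseteq\{1,\dots,m\}$, let $(P_J)$ be the problem that retains only the constraints indexed by $J$.

**Corollary 3.1** *Suppose that Assumption 1 and case (a) or (b) of Theorem 3.3 hold. Let $\Phi$ be separable, with $P$ satisfying (A1′), (A2) and $P(s,0,c)\equiv0$. Let $\lambda^*\ge0$ and $J=\{i:\lambda_i^*>0\}$. Then $\lambda^*\in\Lambda^*$ if and only if both of the following hold:*

- *$\operatorname{val}(P_J)=\operatorname{val}(P)$;*
- *for each optimal solution $z$ of $(P_J)$, there is $c$ such that $L(\cdot,\lambda^*,c)\ge\operatorname{val}(P)$ near $z$ in $X$.*

*Proof* The case $J=\emptyset$ is clear, since then $L(\cdot,\lambda^*,c)=f$. Otherwise $L(\cdot,\lambda^*,c)$ is the augmented Lagrangian of $(P_J)$ at a multiplier with positive components.

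If $\lambda^*\in\Lambda^*$, then for large $c$ we have $f\ge L(\cdot,\lambda^*,c)\ge\operatorname{val}(P)$ at the feasible points of $(P_J)$. Both conditions follow. Conversely, $(P_J)$ has a core by Corollary 2.1, so Lemma 2.1 and Theorem 3.1 apply to it. ∎

For linear constraints and the quadratic Lagrangian, Assumption 1 can be replaced by the necessary condition $d\not\equiv-\infty$. If the objective is quadratic, the local hypothesis also reduces to a first-order condition.

In the next theorem, $X$ coincides near each of its points $x$ with $x+T(x)$, where $T(x)$ is the polyhedral cone of feasible directions. The set of Karush–Kuhn–Tucker multipliers at $x\in G^*$ is

$$M(x)=\Big\{\lambda\ge0:\ \lambda^Tg(x)=0,\ \ \Big(\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)\Big)^T\xi\ge0\ \text{ for all }\xi\in T(x)\Big\}.$$

**Theorem 3.4** *Let $L$ be given by (2.1), let the $g_i$ be affine, and suppose that $d\not\equiv-\infty$. Assume one of the following:*

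- *$X$ is a polyhedron and $f$ is a polynomial of degree at most three;*
- *$X$ and $f$ are as in Theorem 3.3(b), and the $g_i$ have rational coefficients.*

*Then $G^*\neq\emptyset$ and $\Lambda^*=\bigcap_{x\in G^*}\Lambda(x)$. If $f$ has degree at most two, then*

$$\Lambda^*=\bigcap_{x\in G^*}M(x).$$

*Proof* *Step 1: reduction to Theorem 3.1.* Let $d(\mu,c_0)>-\infty$. On $G(1)$ we have $f\ge d(\mu,c_0)-\sum_iP(1,\mu_i,c_0)$, so $f$ is bounded below there. For $x\in X$ and $w\ge g(x)$, formula (2.1) gives

$$f(x)+\lambda^Tw+\frac c2\|w\|^2\ge d(\mu,c_0)-\frac12\|\lambda-\mu\|^2+\frac{c-c_0-1}2\|w\|^2 .$$

If $x\notin G(\alpha)$, then $\|w\|>\alpha$. Hence $L(\cdot,\lambda,c)\ge\operatorname{val}(P)$ on $X\setminus G(\alpha)$ for large $c$. The same holds on $X\setminus F(\alpha)$, because $L\ge f-\|\lambda\|^2/(2c)$. Thus $\Gamma=\mathbb R^m_+$.

Replace each $g_i$ by $\max\{g_i,-1\}$. This changes neither the sets $S(\alpha)$ nor, for $c\ge\max_i\lambda_i$, the function $L(\cdot,\lambda,c)$. So $\Gamma$, $\Lambda(x)$ and $\Lambda^*$ are unchanged.

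Split $G(1)$ into finitely many pieces by imposing either $g_i\le-1$ or $g_i\ge-1$ for each $i$. On each piece the new constraint functions are affine and bounded. The new problem therefore satisfies (C), and the first assertion follows from Corollary 2.1 and Theorems 2.2 and 3.1.

*Step 2: local expansion.* Let $f$ have degree at most two. If $\lambda\in\Lambda(x)$, then $P(g_i(x),\lambda_i,c)=0$ for all $i$ and some $c$, so $\lambda^Tg(x)=0$. First-order optimality of $x$ for $L(\cdot,\lambda,c)$ then gives $\lambda\in M(x)$.

Conversely, let $\lambda\in M(x)$ for all $x\in G^*$, and fix $x^*\in G^*$. We must show that $\lambda\in\Lambda(x^*)$. Put $T=T(x^*)$, $H=\nabla^2f$, $a_i=\nabla g_i$, and

$$I_+=\{i:\lambda_i>0\},\qquad I_0=\{i:\lambda_i=g_i(x^*)=0\}.$$

Define

$$\ell(\xi)=\Big(\nabla f(x^*)+\sum_i\lambda_ia_i\Big)^T\xi,\qquad \omega(\xi)=\sum_{i\in I_+}(a_i^T\xi)^2+\sum_{i\in I_0}\max\{0,a_i^T\xi\}^2,$$

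and $q_c(\xi)=\xi^TH\xi+c\,\omega(\xi)$. For fixed $c$ and small $\xi\in T$,

$$L(x^*+\xi,\lambda,c)-\operatorname{val}(P)=\ell(\xi)+\tfrac12q_c(\xi).\tag{3.2}$$

We have $\ell\ge0$ on $T$. Put $T_0=T\cap\ell^{-1}(0)$.

Let $\zeta\in T_0$ satisfy $\omega(\zeta)=0$. For small $\tau>0$, the point $x^*+\tau\zeta$ is feasible and has objective value $\operatorname{val}(P)+\frac12\tau^2\zeta^TH\zeta$. Hence

$$\zeta^TH\zeta\ge0.\tag{3.3}$$

If equality holds, then $x^*+\tau\zeta\in G^*$ and $T\subseteq T(x^*+\tau\zeta)$. Since $\lambda\in M(x^*+\tau\zeta)$, we get $\ell(\xi)+\tau\zeta^TH\xi\ge0$ on $T$. In that case

$$\zeta^TH\xi\ge0\qquad(\xi\in T_0).\tag{3.4}$$

*Step 3: $q_c\ge0$ on $T_0$ for large $c$.* For subspaces, a statement of this kind is proved in [2]. Cut $T_0$ into finitely many polyhedral cones on which no $a_i^T\xi$ changes sign. Let the columns of $E=(r_1,\dots,r_k)$ lie in one of these cones. We show by induction on $k$ that $q_c\ge0$ on $E\,\mathbb R^k_+$ for large $c$. The case $k=0$ is trivial.

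Suppose first that no point $\bar z$ of the unit simplex gives a vector $\zeta=E\bar z$ with $\omega(\zeta)=\zeta^TH\zeta=0$. By (3.3), the open sets $\{z:q_c(Ez)>0\}$ cover the simplex. They increase with $c$, so one of them contains it.

Otherwise, fix such $\bar z$ and $\zeta$. Write any $z\ge0$ as $z'+t\bar z$, where $t\ge0$ and $z'\ge0$ has a zero component. For $i\in I_+$ we have $a_i^T\zeta=0$. For $i\in I_0$, either $a_i^T\zeta=0$ or $a_i^T\xi\le0$ throughout the cone. Hence $\omega(Ez)=\omega(Ez')$, and (3.4) yields $q_c(Ez)\ge q_c(Ez')$. The induction hypothesis, applied with each column omitted in turn, proves the claim.

*Step 4: conclusion.* Fix such a $c$. For $\xi\in T$, let $\xi_0$ be its projection onto $T_0$. Then $\|\xi_0\|\le\|\xi\|$, and $\|\xi-\xi_0\|\le\kappa\ell(\xi)$ by (2.3). The function $q_c$ is continuously differentiable and positively homogeneous of degree two. Hence, for some constant $\kappa'$,

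$$q_c(\xi)\ge q_c(\xi_0)-\kappa'\|\xi\|\ell(\xi)\ge-\kappa'\|\xi\|\ell(\xi).$$

So (3.2) is non-negative for small $\xi\in T$, and $\lambda\in\Lambda(x^*)$. ∎

It remains to show that the degree bounds in Theorem 3.3 cannot be raised. The same construction shows that polyhedrality, rationality and the lower bound on the constraints cannot simply be omitted.

**Example 3.1** Use the quadratic Lagrangian (2.1), with

$$f(x)=x_1(1-x_1)+h(x),\qquad g_1(x)=x_1-1.$$

Put $Y=[0,2]\times\mathbb R$ and $Z=\{x\in[0,2]\times\mathbb R_+\times\mathbb N^2:2x_1+x_4\ge1\}$. Consider the following six problems.

| | $X$ | $h$ | Second constraint $g_2$ | Feature |
|---|---|---|---|---|
| (a) | $Y$ | $(x_1x_2-1)^2$ | none | quartic objective |
| (b) | $Y$ | $0$ | $(x_1x_2-1)^2$ | quartic constraint |
| (c) | $Y$ | $0$ | $1-x_1x_2$ | constraint unbounded below |
| (d) | $\{x\in Y:x_1x_2\ge1\}$ | $0$ | none | convex, non-polyhedral $X$ |
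| (e) | $Z$ | $x_2^3+2x_3^3+4x_4^3-6x_2x_3x_4$ | none | mixed-integer cubic |
| (f) | $Z$ | $(x_3-\sqrt2x_4)^2$ | none | irrational Hessian |

A version of the cubic in (e) appears in [4], and the irrational square in (f) is a standard obstruction to attainment; see [5]. With $y_1=x_2$, $y_2=2^{1/3}x_3$ and $y_3=2^{2/3}x_4$, the cubic equals

$$\tfrac12(y_1+y_2+y_3)\big[(y_1-y_2)^2+(y_2-y_3)^2+(y_3-y_1)^2\big].$$

Thus $h\ge0$ on $X$ in every case, and Assumption 1 holds except in (c). In (e) and (f), $h=0$ forces $x_4=0$, and hence $x_1\ge1/2$. No feasible point of any of the six problems has $x_1=h=0$. Consequently $\operatorname{val}(P)=0$, and $G^*$ consists of the feasible points with $x_1=1$ and $h=0$.

Let $\lambda^*=e_1$ and $s=x_1-1$. For $s\ge-1/2$,

$$L(x,\lambda^*,2)\ge(-s-s^2)+(s+s^2)=0.$$

So $\lambda^*$ gives a local saddle point at every optimal solution.

In each problem there is also a feasible sequence with $x_1\to0$ and $h\to0$.

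- In (a)–(d), take $x=(1/k,k)$.
- In (e), take $x_1=0$ and $x_2=2^{1/3}x_3$, with positive integers satisfying $|x_3-2^{1/3}x_4|<1/x_4$ and $x_4\to\infty$. These exist by Dirichlet's theorem, and they give $h=O(1/x_4)$.
- In (f), take $x_1=x_2=0$ and approximate $\sqrt2$ in the same way.

If $\lambda_1>0$, then along this sequence

$$\limsup L(x,\lambda,c)\le P(-1,\lambda_1,c)<0.$$

If $\lambda_1=0$, choose $x\in X$ with $x_1=1+s$, $h(x)=0$ and, where present, $g_2(x)\le0$. For small $s>0$,

$$L(x,\lambda,c)\le-s-s^2+\tfrac c2s^2<0.$$

Thus $\Lambda^*=\emptyset$. By Lemma 3.1, none of the six problems has a global saddle point for any $c$.

Problem (a) has only two variables and one affine constraint. Its unique solution $(1,1)$ is interior to $X$ and satisfies linear independence, strict complementarity and the second-order sufficient condition. These properties therefore do not rescue the conclusion of Theorem 3.3 in degree four.
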